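# Size Transferability of Graph Convolutional Networks at Every Sparsity: A Threshold Set by the Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Size transfer trains a graph convolutional network (GCN) on a small subgraph and deploys it on the whole graph. We ask how small the subgraph can be. We use the degree-corrected graphon model, which allows average degree from constant to linear, and in which features and labels are independent of expected degrees. The answer is governed by $Q(n)=nw_n^2/S$, where $w_n$ is the $n$-th largest expected degree and $S$ is the sum of the expected degrees.

If $Q(n)\to\infty$, a sampler that sees only the graph returns a subgraph with at most $n$ vertices on which Lipschitz mean-aggregation networks of a fixed architecture have asymptotically their full-graph risk, uniformly in their parameters. For nonexpansive layers and large targets, the required $Q$ is polynomial in depth, width, parameter count and inverse accuracy. We also prove a lower bound that applies to all subgraphs, however chosen.

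For power-law degrees the two results give a phase transition at exponent 3. Between exponents 2 and 3, a subgraph of constant size suffices at every sparsity. Above 3, at any fixed minimum expected degree of at least two, there are features for which no subgraph of sublinear size suffices.

## 1. Introduction

Size transfer is attractive because it changes only the graph. The network runs unmodified on an unweighted subgraph, and every vertex of that subgraph contributes to the loss. The difficulty is sparsity. A small uniform sample of a graph with bounded average degree has almost no edges.

Shu et al. (2026) approach this problem through stretched generalized graphons. Their bound assumes a rapidly decaying graphon. Its constants grow with the truncation length, so the graph size must diverge before the density is lowered. It therefore gives no vanishing error at bounded average degree. Their experiments go further: they rank vertices by degree, sample among the highest, and reach densities of order $1/n$. This suggests that the hubs of a sparse network can stand in for the rest of it.

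We determine when they can. Let $w_1\ge w_2\ge\cdots$ be the expected degrees, let $S$ be their sum, and define the *hub index*

$$Q(n)=n\left(\frac{w_n}{\sqrt S}\right)^2,\qquad Q^*(n)=\max_{k\le n}Q(k).\tag{1}$$

The ratio $w_n/\sqrt S$ is a degree in the stretched normalization. A nonzero stretched limit reflects a core on which this ratio has constant order. We show that transfer needs much less: the ratio may decay almost as fast as $n^{-1/2}$.

Our contributions concern the model of Section 3 and the networks of Section 4.

- **Transfer above the threshold.** If $Q(n)\to\infty$, a thinned subgraph on the hubs reproduces the risk of every network in the family (Theorem 5.1). The sampler is not told the kernel, the degree law, the features or the labels.
- **Polynomial dependence on depth.** For nonexpansive layers and large targets, the required hub index is polynomial in the depth, even when each receptive field covers most of the subgraph. The proof interpolates between random lifts (Lemma 5.6).
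- **Failure below the threshold.** Suppose $Q^*(n)$ is small relative to a power of the second-order average degree. Then all subgraphs with at most $n$ vertices are sparse, and a fixed one-layer network with suitable features separates them from any denser target (Theorem 5.2).
- **A phase diagram for power laws** (Corollary 6.1 and Table 1).

*Table 1. Subgraph size for transfer on $N$-vertex power-law graphs with exponent $\tau$ and minimum expected degree about $d\ge2$. Here $n_*=Nd^{-(\tau-1)/(\tau-3)}$. Failure is for suitable features.*

| Regime | Transfer holds | Every subgraph fails |
|---|---|---|
| $2<\tau<3$, any $d$ | $n$ independent of $N$ and $d$ | n/a |
| $\tau>3$, $d\to\infty$ | $n\gg\max(1,n_*)$ | $n\le n_*d^{-\delta}$, any fixed $\delta>0$ |
| $\tau>3$, $d$ fixed | $n=N$ | $n=o(N)$ |

## 2. Related Work

**Transfer in Dense and Relatively Sparse Graphs.** Graphon analyses compare networks on graphs with diverging degrees (Ruiz et al., 2020; Keriven et al., 2020). Keriven and Viegas (2026) study transfer of the risk from a single graph, which is close to the notion used here. Their rates for Bernoulli edges require at least logarithmic degrees. Shu et al. (2026) use the generalized graphons of Borgs et al. (2018). Our model does not contain theirs. It drops decay and integrability, but requires a product form.

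**Transfer in Sparse Graphs.** Graphop methods give limits and compactness across sparsity levels (Le and Jegelka, 2023; Amran et al., 2026). They do not say when a given graph contains a small training subgraph. Alimohammadi et al. (2023) train on many sampled neighborhoods of a locally convergent graph. Sato et al. (2022) approximate the output at one root of an arbitrary graph by neighbor sampling, with about $\varepsilon^{-2L}$ queries at depth $L$. Our pruning lemma is a version of their estimate. Arguments based on tree-like neighborhoods, such as that of Baranwal et al. (2023), need a graph size exponential in $L$.

**Downscaled Replicas.** The closest ideas come from network science. Serrano et al. (2008) observed that degree thresholding maps a scale-free model to a similar one, whose average degree grows when $\tau<3$. García-Pérez et al. (2018) build small replicas by merging vertices of a hyperbolic embedding and pruning edges. Jankowski et al. (2026) show experimentally that GCNs transfer from such replicas. We know of no earlier theorem that gives a size threshold for transfer from a subgraph in terms of the degree sequence.

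## 3. The Sparse Random Graph Model

### 3.1. The Target Graph

**Definition 3.1** (Degree-corrected graphon; cf. Chung and Lu, 2002; Karrer and Newman, 2011). Fix weights $w_1\ge\dots\ge w_N>0$ with sum $S$, a probability space $(\mathcal Z,\mu)$, and a symmetric kernel $K:\mathcal Z^2\to[0,\kappa]$. Draw independent types $z_i\sim\mu$. Given the types, the graph $G$ contains each edge $ij$ independently with probability

$$p_{ij}=w_iw_jK(z_i,z_j)/S .$$

The feature $x_i$ and label $y_i$ are measurable functions of $z_i$. Features lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^F$. Noise can be included in the type.

This is a sample from a generalized graphon $\theta(u)\theta(v)K(z,z')$ on $\mathbb R_+\times\mathcal Z$, conditioned on the first coordinates. No decay of $\theta$ is required. We write $d_i$ for the degree of $i$.

### 3.2. The Hub Sampler

A *profile* is a law $\rho$ on $[0,\infty)$ with mean $\bar\lambda\in(0,\infty)$. Its size-biased law is $\rho^*(d\lambda)=\lambda\rho(d\lambda)/\bar\lambda$. Let $\rho_w$ be the empirical law of the weights.

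Fix an integer $D\ge2$. Let $a_\rho$ and $b_\rho$ be the laws of $\min\{\mathrm{Poi}(\lambda),D\}$ for $\lambda\sim\rho$ and $\lambda\sim\rho^*$, respectively. Put

$$\mathrm{dist}(\rho,\rho')=d_{TV}(a_\rho,a_{\rho'})+d_{TV}(b_\rho,b_{\rho'}).$$

Given a budget $4\le n\le N$, set

$$m=\lfloor n/4\rfloor,\qquad \Lambda=4D^3,\qquad \chi(x)=\min\{1,(x-1)_+\},\qquad \phi=\chi^2 .$$

A profile is *admissible* if it is supported on $[0,\Lambda]$ and $\bar\lambda\ge1$. The sampler has four steps.

1. **Measure.** Split the vertices into $V_1,V_2$ by fair coins. For $i\in V_1$, let $\hat w_i$ be twice its number of neighbors in $V_2$. Put $\hat S=2\sum_{V_1}\hat w_i$.
2. **Truncate.** Find $\hat t$ with $\sum_{V_1}\phi(\hat w_i/\hat t)=m$. Select each $i\in V_1$ independently with probability $\hat\pi_i=\phi(\hat w_i/\hat t)$.
3. **Fit.** Let $\hat a$ be the empirical law of $\min(d_v,D)$ over $D^3$ independent uniform vertices. Let $\hat b$ be that of $\min(d_v-1,D)$ over $D^3$ independent uniform edge ends. Choose an admissible $\rho$ minimizing $d_{TV}(a_\rho,\hat a)+d_{TV}(b_\rho,\hat b)$ to within $1/D$.
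4. **Thin.** Give the selected vertices independent values $\lambda_i\sim\rho$. Keep each edge $ij$ of $G$ between them independently with probability
$$\min\Big\{1,\ \frac{\lambda_i\lambda_j}{m\bar\lambda}\cdot\frac{\hat S}{\hat w_i\hat w_j}\Big\}.$$

The output $H$ is an unweighted subgraph with its original features and labels. If a step is impossible, or more than $n$ vertices are selected, the output is the empty graph.

## 4. Graph Convolutional Networks and Their Tree Limit

On a multigraph with adjacency matrix $\mathbf A$, let $P=\mathrm{diag}(1+d_i)^{-1}(I+\mathbf A)$. A network $\Phi$ consists of updates $\psi_0,\dots,\psi_{L-1}$ and a loss $\ell$. Its states and its risk are

$$h^0=x,\qquad h_i^{l+1}=\psi_l\big(h_i^l,(Ph^l)_i\big),\qquad R_G(\Phi)=\frac1{|V(G)|}\sum_i\ell(h_i^L,y_i).$$

The empty graph has risk zero. For a family $\mathcal H$ of networks, the *transfer error* is

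$$\mathrm{Err}(H,G)=\sup_{\Phi\in\mathcal H}|R_H(\Phi)-R_G(\Phi)| .$$

A minimizer of $R_H$ is within $2\,\mathrm{Err}(H,G)$ of optimal on $G$.

The limit object is a Galton–Watson tree $T_\rho$. The root draws $\lambda$ from $\rho$, every other vertex draws it from $\rho^*$, and each has $\mathrm{Poi}(\lambda)$ children. The root type has law $\mu$. A child of a vertex of type $z$ has type law $K(z,z')\mu(dz')$. Let $\mathcal T_\rho(\Phi)$ be the expected loss at the root.

To *prune* a rooted tree, let every vertex with more than $D$ children keep a uniformly random $D$ of them. The pruned tree $T^D_\rho$ has offspring laws $a_\rho$ at the root and $b_\rho$ elsewhere. Its expected root loss is $\mathcal T^D_\rho(\Phi)$.

## 5. Main Result

We use four assumptions. Throughout, $C$ is an absolute constant that may change between lines.

**AS1.** $\int K(z,z')\mu(dz')=1$ for all $z$.

**AS2.** $\kappa w_1^2\le S$ and $S\ge N$.

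**AS3.** Each $\psi_l$ maps $\mathbb B\times\mathbb B$ to $\mathbb B$, and for some $\gamma_l\in[0,1]$,
$$|\psi_l(u,v)-\psi_l(u',v')|\le(1-\gamma_l)|u-u'|+\gamma_l|v-v'| .$$
Each $\ell(\cdot,y):\mathbb B\to[0,1]$ is 1-Lipschitz.

**AS4.** For some $p\ge1$ and all $\delta\in(0,1)$, the family $\mathcal H$ has a $\delta$-net of size at most $(3/\delta)^p$ in the uniform norm of the updates and the loss.

AS1 says that expected degrees carry no information about types. Given $z_i$, the edges at $i$ are then independent with probabilities $w_iw_j/S$. AS2 keeps probabilities below one and the average weight at least one. It implies $Q(n)\le n$, $Q(n)\le w_n\le\sqrt S$ and $N\ge\sqrt S$.

For a fixed loss, AS3 and AS4 hold with $p=2LF^2$ for layers $\sigma(Wu+W'v)$, where $\sigma$ is ReLU or tanh and $\|W\|+\|W'\|\le1$. If these norms sum to at most $B>1$, divide $h^l$ by $B^l$. The upper bound is then multiplied by $B^L$.

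### 5.1. The Transfer Threshold

**Theorem 5.1** (Transfer from the hubs). *Assume AS1–AS4 and $Q=Q(n)\ge2$. The output of the hub sampler satisfies*

$$\mathbb E\,\mathrm{Err}(H,G)\le C\left(\frac{L^3}{\sqrt D}+\kappa^{3/2}L^4D^9\sqrt{\frac{F+p\log Q}{Q}}\right)+\eta(S),\tag{2}$$

*where the function $\eta$ depends only on $D,L,p,\kappa$ and tends to zero as $S\to\infty$.*

Take $D$ of order $L^6/\varepsilon^2$. For all sufficiently large targets, error $\varepsilon$ is then reached once $Q$ exceeds a fixed polynomial in $1/\varepsilon,L,F,p,\kappa$. Since $S\ge Q^2$, the error tends to zero for fixed $L,F,p,\kappa$ whenever $Q(n)\to\infty$ and $D\to\infty$ slowly enough. If only $Q^*(n)\to\infty$, run the sampler with a maximizing budget $k\le n$.

For the converse, *color features* means that $x_i$ is a uniformly random standard basis vector of $\mathbb R^F$, independent across vertices and of the edges. Define

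$$\nu=\frac\kappa S\sum_iw_i^2,\qquad \bar d_J=\frac1N\sum_i\mathbb E\min(d_i,J).$$

**Theorem 5.2** (No subgraph transfers below the threshold). *Assume AS1 and AS2. For $\beta>0$ put*
$$\varepsilon_0=64\,\kappa\,Q^*(n)\,(2\nu)^{1/\beta}/\min(1,\beta)^2 .$$
*With probability at least $1-\varepsilon_0$, every subgraph of $G$ with at most $n$ vertices has average degree at most $2+2\beta$.*

*Suppose also that $G$ has color features, and let $J\ge1$ be an integer. There is a one-layer network $\Phi$ satisfying AS3, depending only on $J$ and $F$, such that every rule for choosing a subgraph $H$ with at most $n$ vertices has*

$$\mathbb E\big[R_G(\Phi)-R_H(\Phi)\big]\ge\frac{\bar d_J-2-2\beta-J^2/F}{(J+1)\sqrt F}-\varepsilon_0 .\tag{3}$$

The rule may inspect the entire graph and all features. For fixed $\kappa$, the theorem rules out transfer in two general situations:

- $\nu$ is bounded, $\liminf\bar d_J>2$ for some $J$, and $Q^*(n)\to0$.
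- Most degrees diverge, and $Q^*(n)\nu^\delta\to0$ for some $\delta>0$.

Theorem 5.2 is proved in Appendix E. Theorem 5.1 follows from the next four lemmas, in which $o(1)$ has the uniformity stated for $\eta$.

### 5.2. Convergence of the Target

**Lemma 5.3** (Appendices A and B). *For all profiles $\rho,\rho'$ and networks satisfying AS3,*
$$|\mathcal T_\rho-\mathcal T^D_\rho|\le9L^3/\sqrt D,\qquad|\mathcal T^D_\rho-\mathcal T^D_{\rho'}|\le2L\,\mathrm{dist}(\rho,\rho').$$
*Moreover, $\mathbb E\sup_{\mathcal H}|R_G-\mathcal T^D_{\rho_w}|\le9L^3/\sqrt D+o(1)$.*

**Lemma 5.4** (Appendix B). *Except with probability $o(1)$, the fitted profile equals a random admissible profile $\rho$ that is independent of $G$ and of Steps 1 and 2. It satisfies $\mathbb E\,\mathrm{dist}(\rho,\rho_w)\le9/D$.*

### 5.3. Convergence of the Source

Fix an admissible $\rho$ and put $\Delta=\kappa\Lambda^2$. Let $\mathbb G_m$ have $m$ vertices with independent types $(\lambda,z)\sim\rho\otimes\mu$. Join each pair of distinct vertices by an independent $\mathrm{Poi}(k/m)$ number of edges, where

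$$k=\lambda\lambda'K(z,z')/\bar\lambda\le\Delta .$$

An *edit* inserts or deletes one edge or one isolated vertex.

**Lemma 5.5** (Appendix C). *Suppose $Q\ge\Delta^3$, and run the sampler with the fixed profile $\rho$. There is a coupling of $H$ and $\mathbb G_m$, and an event $\mathcal E$ of probability at least $1-C/Q$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\mathrm{edits}(H,\mathbb G_m)\big]\le C\Delta m/\sqrt Q .$$

**Lemma 5.6** (Appendix D). *For $m\ge2$,*
$$\mathbb E\sup_{\mathcal H}|R_{\mathbb G_m}-\mathcal T_\rho|\le CL^4\Delta^{3/2}\sqrt{(F+p\log m)/m}.$$

*Proof of Theorem 5.1.* We may assume $Q\ge\Delta^3$, since otherwise (2) is trivial. Replace the fitted profile by the one in Lemma 5.4 and condition on it. Apply the triangle inequality along

$$R_H,\quad R_{\mathbb G_m},\quad \mathcal T_\rho,\quad \mathcal T^D_\rho,\quad \mathcal T^D_{\rho_w},\quad R_G .$$

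The first step costs $CL\Delta/\sqrt Q$, by Lemma 5.5 and inequality (5) below. The second is Lemma 5.6, with $m\ge Q/8$ and $\Delta=16\kappa D^6$. The last three cost $CL^3/\sqrt D+o(1)$, by Lemmas 5.3 and 5.4. ∎

## 6. Power-Law Networks

Fix $\tau>2$ and $\kappa$. For $2\le d\le N/\kappa$, let

$$w_i=\min\Big\{d\,(N/i)^{1/(\tau-1)},\ \sqrt{Nd/\kappa}\Big\}.$$

**Corollary 6.1** (Phase transition at exponent 3). *Assume AS1, AS3 and AS4, and let $N\to\infty$.*

1. *If $\tau<3$, then for each $\varepsilon>0$ there is an $n$, polynomial in $1/\varepsilon,L,F,p$ and independent of $N$ and $d$, at which the hub sampler achieves $\mathbb E\,\mathrm{Err}\le\varepsilon$ for all large $N$.*
2. *If $\tau>3$ and $d$ is fixed, then with enough colors one fixed network has expected risk gap bounded away from zero for every choice of subgraph with $o(N)$ vertices.*
3. *If $\tau>3$ and $d\to\infty$, the hub sampler has vanishing expected error when $n\to\infty$, $n/n_*\to\infty$ and $D\to\infty$ slowly enough. For each $\delta>0$, the failure in part 2 holds whenever $n\le n_*d^{-\delta}$.*

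*Proof.* We have $Nd\le S\le Nd(\tau-1)/(\tau-2)$, so AS2 holds. Up to constants depending on $\tau$ and $\kappa$,

$$Q(n)\asymp\min\big\{n,\ d\,(n/N)^{(\tau-3)/(\tau-1)}\big\}.$$

Theorem 5.1 gives the positive statements. For $\tau>3$ we also have $\nu=O(d)$.

In part 2, the degree law tends to a mixed Poisson law with mean above 2. Hence $\liminf\bar d_J>2$ for some $J$, and $Q^*(n)\to0$. Apply (3) with $\beta$ small and $F$ large.

In part 3, choose $\beta$ with $1/\beta<\delta(\tau-3)/(\tau-1)$, so that $\varepsilon_0\to0$. Take $J\ge2\beta+4$ and $F=J^2$, and note that $\bar d_J\to J$. ∎

At bounded average degree, transfer is not specific to mean aggregation.

**Corollary 6.2** (All local architectures; Appendix E). *Assume AS1 and AS2, with fixed type space, kernel, feature map and label map. Suppose $\rho_w$ converges weakly to a profile $\rho_\infty$, $S/N$ converges to its mean, and $Q(n)\to\infty$. Let $f$ be a bounded measurable function of a rooted ball of fixed radius, with its features and labels. If $D\to\infty$ slowly enough, the vertex averages of $f$ over $H$ and $G$ differ by $o(1)$ in probability.*

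This covers symmetrically normalized GCNs, sum aggregation and neighborhood attention, for fixed parameters and bounded loss.

## 7. Conclusion

In degree-corrected graphon models, the degree sequence sets the scale at which a training subgraph becomes usable. The relevant comparison is between $nw_n^2$ and the number of edges. Power-law networks with exponent between 2 and 3 pass this test at constant $n$, however sparse they are.

Several limits remain.

- Features that depend on expected degree, and geometric models with unbounded kernels, are not covered.
- The theorems leave open the window in which $Q^*$ has constant order. For diverging degrees the window widens by a factor $\nu^{o(1)}$.
- The exponents in (2) are not optimized. The target size at which $\eta$ becomes small is not shown to be polynomial in depth.
- The lower bound does not apply to weighted subgraphs, or to losses evaluated only at selected roots.

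## A. Stability of the Network

Let $\mathcal L(G)=|V(G)|R_G$ be the total loss, and put $c_v=1+d_v$. Define

$$\langle f,g\rangle=\sum_vc_vf_vg_v,\qquad\|f\|=\sum_vc_v|f_v| .$$

The matrix $P$ is self-adjoint for this inner product and contracts this norm. Put $M_l=(1-\gamma_l)I+\gamma_lP$. If $e^0=0$ and $e^{l+1}\le M_le^l+s$ with $s\ge0$, then

$$e^l\le\sum_{j<l}M_{l-1}\cdots M_{j+1}\,s .\tag{4}$$

Each product in (4) is a convex combination of $I,P,\dots,P^{l-1}$.

**Lemma A.1** (Adding edges). *Add a multiset $E$ of edges to $G$, with $r(v)$ ends at $v$. Mark the new quantities with a tilde, and put*
$$\alpha=r/c,\qquad A=2(L+1)\sum_{t\le L}P^t\alpha,\qquad e^l=|\tilde h^l-h^l| .$$
*For $l\le L$ we have $e^l\le A$ and $|\tilde P\tilde h^l-Ph^l|\le Pe^l+2\alpha\le A$. Also $|\mathcal L(G+E)-\mathcal L(G)|\le4L|E|$.*

*Proof.* States lie in $\mathbb B$, so $|(\tilde P-P)\tilde h^l|\le2\alpha$. Thus $e^{l+1}\le M_le^l+2\alpha$, and (4) gives the pointwise bounds. It also gives $\|e^L\|\le2L\|\alpha\|=4L|E|$. ∎

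An isolated vertex contributes at most 1 to $\mathcal L$. Therefore, if $H'$ has $m$ vertices,

$$|R_H-R_{H'}|\le4L\cdot\mathrm{edits}(H,H')/m.\tag{5}$$

**Lemma A.2** (Pruning). *Pruning a locally finite rooted tree changes the root state $h^L_o$ by at most $9L^3/\sqrt D$ in expectation.*

*Proof.* Let $h^l$ be the original states, and let $P'$ be the operator of the pruned tree. For a retained vertex put
$$s_v=\sum_{l<L}|(P'h^l)_v-(Ph^l)_v| .$$
This vanishes if $v$ has at most $D$ children. Otherwise, each of the two averages is within $4/D$ of the corresponding average over children alone. A uniform sample of $D$ children has expected error at most $D^{-1/2}$. So $s_v$, which depends only on the choice made at $v$, has mean at most $9L/\sqrt D$.

By (4), the root error is at most $L$ times the expected sum of $s_v$ over the distinct vertices visited by a $P'$-walk at times $0,\dots,L-1$. Reveal the choice at each vertex when the walk first reaches it. The walk up to that time does not depend on this choice. At most $L$ vertices are visited, which proves the bound. ∎

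This gives the first inequality of Lemma 5.3.

For the second, grow $T^D_\rho$ and $T^D_{\rho'}$ together. Couple offspring counts maximally, and use common types wherever the counts agree. Call a common vertex *defective* if its counts differ. The state difference is at most 2 everywhere, and satisfies $e^{l+1}\le M_le^l$ at common vertices that are not defective.

So the root difference is at most twice the probability that a walk with transitions $M_{L-1},M_{L-2},\dots$ meets a defective vertex before time $L$. Each newly visited vertex is defective with probability at most $\mathrm{dist}(\rho,\rho')$. This gives the bound $2L\,\mathrm{dist}(\rho,\rho')$.

## B. Convergence of the Target: Proof

### B.1. Pruned Neighborhoods

The state $h^L_o$ in $G$ equals the root state on the depth-$L$ tree of nonbacktracking paths from $o$. The next lemma adapts the branching approximation of Bollobás et al. (2007) to unbounded degrees.

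**Lemma B.1.** *Fix $D,L,\kappa$. Take two independent uniform roots and prune their depth-$L$ path trees independently. As $S\to\infty$, the resulting pair, with types, is within $o(1)$ in total variation of two independent copies of $T^D_{\rho_w}$ cut at depth $L$. With probability $1-o(1)$, no vertex of $G$ appears twice.*

*Proof.* Fix a large $J$. Let a tree node ending at $v$ *mark* each child independently with probability $q_v=\min(1,J/w_v)$. Pruning can be carried out by taking marked children first, in random order, and then unmarked ones.

Compare the forest of marked nodes with the following branching forest. Roots have uniform labels in $[N]$ and types from $\mu$. A node with label $v$ and type $z$ has $\mathrm{Poi}(q_vw_v)$ children. Each child independently has label $j$ with probability $w_j/S$, and type law $K(z,z')\mu(dz')$.

Consider a forest of bounded size with distinct labels and specified types. Under both laws its density contains the factor $N^{-2}\prod q_vp_{vj}$, taken over its edges. Under the branching law the remaining factor is $\exp(-\sum_vq_vw_v)$, summed over nodes of depth below $L$. In $G$ the remaining factor is the probability of no further marks.

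We have $q_vp_{vj}\le\kappa Jw_j/S$ and $w_j/S\le S^{-1/2}$. Hence further marks inside the forest have probability $o(1)$. By AS1, each outside vertex $j$ independently contributes

$$\mathbb E_{z_j}\prod_v(1-q_vp_{vj})=1-\frac{w_j}S\sum_vq_vw_v+O\big((w_j/S)^2\big).$$

The product over $j$ is $(1+o(1))\exp(-\sum_vq_vw_v)$. So the likelihood ratio tends to one uniformly on such forests.

The branching forest has bounded expected size, and its labels are distinct with probability $1-o(1)$. The two marked forests are therefore $o(1)$ apart in total variation.

Finally, a node of the branching forest with $q_v<1$ has $\mathrm{Poi}(J)$ children. Both this count and $\mathrm{Poi}(w_v)$ are at least $D$, except with probability at most $\Pr(\mathrm{Poi}(J)<D)$. At most $2(L+1)D^L$ nodes survive pruning. Let $S\to\infty$ and then $J\to\infty$. ∎

Let $f$ be any $[0,1]$-valued function of the pruned tree. By the first two moments, its conditional mean given $G$ is within $o(1)$ of $\mathbb Ef(T^D_{\rho_w})$ in $L^2$, uniformly in $f$.

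Take $f$ to be the root loss. By Lemma A.2, its conditional mean is within $9L^3/\sqrt D$ of $R_G$. Changing the updates and the loss by $\delta$ changes every risk by at most $(L+1)\delta$. A union bound over a $\delta$-net, followed by $\delta\to0$, completes the proof of Lemma 5.3.

### B.2. Proof of Lemma 5.4

Let $a_G,b_G$ be the laws from which Step 3 draws, given $G$. Apply Lemma B.1 at depth one with $D+1$ in place of $D$. It shows that the fraction of vertices of each degree $j\le D$ is within $o(1)$, in probability, of its mixed Poisson value.

By AS1 the edge indicators are pairwise independent, so $2|E(G)|/S\to1$ in probability. For $j<D$, the mass $b_G(j)$ is $(j+1)N/(2|E(G)|)$ times the fraction of vertices of degree $j+1$. The same identity holds for $b_{\rho_w}$, with $N/S\le1$ in place of $N/(2|E(G)|)$.

Hence $(a_G,b_G)$ is within $o(1)$ of $(a_{\rho_w},b_{\rho_w})$ in expected total variation. Except with probability $o(1)$, the $2D^3$ draws can be replaced by draws from the latter laws, independent of $G$ and of Steps 1 and 2. The two empirical laws then have total expected error at most $2/D$.

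It remains to find an admissible profile close to $\rho_w$. Put $\bar w=S/N$ and $m_1=\min(\bar w,4D^2)\ge1$. Let $\rho_0$ be the law of $\min(w,4D)$ for $w\sim\rho_w$, and let $m_0\le m_1$ be its mean. Define

$$\rho_1=(1-q)\rho_0+q\delta_\Lambda,\qquad q=\frac{m_1-m_0}{\Lambda-m_0}\le\frac1D .$$

This profile has mean $m_1$ and is admissible.

We can couple $\rho_1$ and $\rho_w$ so that, except with probability $1/D$, their values are equal or both at least $4D$. The same is true of the size-biased laws. If $\bar w\le4D^2$, then $\rho_1^*=(1-q)\rho_w^*$ on $[0,4D)$. Otherwise both give that interval mass at most $1/D$.

Since $\Pr(\mathrm{Poi}(4D)<D)\le e^{-D}$, we obtain $\mathrm{dist}(\rho_1,\rho_w)\le4/D$. The fitted profile therefore has expected distance at most $4/D+1/D+2\cdot2/D=9/D$. ∎

## C. The Hub Sampler: Proof of Lemma 5.5

All vectors in this appendix are indexed by $V_1$, with ordinary $\ell^1$ and $\ell^2$ norms.

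**Degree estimates.** Put
$$\xi=\frac{\|\hat w-w\|_2}{w_n\sqrt n},\qquad\zeta=|\hat S/S-1| .$$
Given $i\in V_1$ and $z_i$, the variable $\hat w_i/2$ is a sum of independent Bernoulli variables with means $w_iw_j/(2S)$, $j\ne i$. Thus $\mathbb E[(\hat w_i-w_i)^2\mid i\in V_1]\le3w_i$, and $\mathbb E\xi^2\le2/Q$.

The indicators of edges crossing the split are pairwise independent. Hence $\mathrm{Var}\,\hat S\le4S$ and $|\mathbb E\hat S-S|\le w_1$. This gives $\mathbb E\zeta\le3/\sqrt S\le3/Q$.

Let $\mathcal E$ be the event that $|V_1\cap[n]|\ge0.4n$, $\xi\le1/20$ and $\zeta\le1/2$. It fails with probability at most $C/Q$.

**Selection.** Put $t_0=w_n/2$. On $\mathcal E$,

$$\|\chi(w/t_0)\|_2\ge\sqrt{0.4n},\qquad\|\chi(\hat w/t_0)\|_2\ge\sqrt{0.4n}-2\xi\sqrt n>\sqrt m .$$

So $\hat t$ exists and exceeds $t_0$. There is also a $t>t_0$, depending only on the split and the weights, such that $\pi_i=\phi(w_i/t)$ sums to $m$. By Cauchy–Schwarz,

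$$\|\phi(\hat w/t)-\pi\|_1\le2\xi\sqrt n\,\big(2\sqrt m+2\xi\sqrt n\big)\le C\xi m .$$

The coordinates of $\hat\pi-\phi(\hat w/t)$ all have one sign, and $\hat\pi$ and $\pi$ have the same sum. Therefore $\|\hat\pi-\pi\|_1\le C\xi m$. Since $\hat\pi_i>0$ forces $\hat w_i>t_0$, we also have

$$\sum_{i:\hat\pi_i>0}\hat\pi_i\,|w_i/\hat w_i-1|\le\|\hat\pi\|_2\|w-\hat w\|_2/t_0\le C\xi m.\tag{6}$$

**An ideal sampler.** Select $i$ with probability $\pi_i$, and keep an edge between selected vertices with probability
$$q_{ij}=\frac{\lambda_i\lambda_jS}{m\bar\lambda\,w_iw_j}.$$
For selected vertices, $q_{ij}\le32\Lambda^2/Q\le1$. The selected set is independent of the types. Since $p_{ij}q_{ij}=k/m$, the output $H^\circ$ has independent types $(\lambda_i,z_i)$ and Bernoulli$(k/m)$ edges.

Couple the two samplers by common uniform variables, for both vertices and edges. The expected number of vertex edits is at most $C\xi m$.

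Let $s_i$ indicate ideal selection. Let $\hat s_i=(w_i/\hat w_i)\sqrt{\hat S/S}$ if the real sampler selects $i$, and $\hat s_i=0$ otherwise. Averaging over the selections on $\mathcal E$, and using (6),

$$\sum_i\mathbb E|\hat s_i-s_i|\le C(\xi+\zeta)m,\qquad\sum_i\mathbb E(\hat s_i+s_i)\le Cm .$$

Given the types and the split, the edges inside $V_1$ are independent of the crossing edges. So $ij$ lies in exactly one of the two outputs with conditional probability

$$p_{ij}\big|\min(1,q_{ij}\hat s_i\hat s_j)-q_{ij}s_is_j\big|\le\frac\Delta m\,|\hat s_i\hat s_j-s_is_j| .$$

Selections of distinct vertices are conditionally independent. Summing over pairs gives at most $C\Delta(\xi+\zeta)m$ expected edits.

The size of $H^\circ$ has mean $m$ and variance at most $m$. Correcting it to $m$ costs $C\Delta\sqrt m$ expected edits. Replacing Bernoulli by Poisson edges costs at most $\Delta^2$. Both are at most $C\Delta m/\sqrt Q$.

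Finally, remove from $\mathcal E$ the event that more than $n$ vertices are selected. It has probability at most $C/n$. ∎

## D. Convergence of the Source: Proof of Lemma 5.6

We compare $\mathbb G_m$ with $\mathbb G_{2m}$. The idea of comparing sizes by interpolation is used by Bayati et al. (2013). Here the interpolation starts at a two-fold lift, on which the risk is unchanged, and its first-order terms cancel exactly.

### D.1. Second Differences

Extend the updates and the loss by projecting their state arguments onto $\mathbb B$. Convolve them with a Gaussian of covariance $\delta^2I$, where $\delta\le1$. This preserves AS3 and changes every risk by at most $(L+1)\delta\sqrt F$.

Each smoothed map $\psi$ satisfies

$$|\psi(x+a+b)-\psi(x+a)-\psi(x+b)+\psi(x)|\le|a||b|/\delta.\tag{7}$$

Indeed, the increment in direction $a$ is bounded by $|a|$ before smoothing, and is therefore $|a|/\delta$-Lipschitz afterwards.

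**Lemma D.1.** *Let $E,E'$ be edge multisets with end counts $r,r'$, and let $P$ be the operator of $G$. For a smoothed network,*

$$\big|\mathcal L(G+E+E')-\mathcal L(G+E)-\mathcal L(G+E')+\mathcal L(G)\big|\le\frac{CL^4}\delta\sum_{x,y}r(x)r'(y)\sum_{t\le2L}P^t(x,y).$$

*Proof.* Use superscripts $00,10,01,11$ to record which multisets are present. Let $\alpha,A$ and $\alpha',A'$ be as in Lemma A.1, so that $2\alpha\le A$ and $2\alpha'\le A'$. Suppress the layer index and put $g=h^{11}-h^{10}-h^{01}+h^{00}$. The second difference of the aggregated state equals

$$P^{11}g+(P^{11}-P^{10})(h^{10}-h^{00})+(P^{11}-P^{01})(h^{01}-h^{00})+(P^{11}-P^{10}-P^{01}+P^{00})h^{00}.$$

Measure each term in the norm $\|\cdot\|_{11}$ with weights $c^{11}=c+r+r'$. The operator $P^{11}$ contracts this norm.

For the second term, put $f=h^{10}-h^{00}$. Then
$$c^{11}_v\big((P^{11}-P^{10})f\big)_v=\sum_{vx\in E'}\big(f_x-(P^{10}f)_v\big).$$
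Lemma A.1 gives $|f|\le A$ and $|P^{10}f|\le P|f|+2\alpha\le A$. So this term has norm at most $2\sum_vr'(v)A_v\le\langle A,A'\rangle$. The third term is symmetric.

For the fourth, put $\sigma_v=\sum_{vx\in E}(h^{00}_x-(Ph^{00})_v)$, and define $\sigma'$ likewise. The term equals
$$-\frac{\sigma r'}{c^{11}(c+r)}-\frac{\sigma'r}{c^{11}(c+r')}.$$
Since $|\sigma|\le2r$ and $|\sigma'|\le2r'$, its norm is at most $4\langle\alpha,\alpha'\rangle\le\langle A,A'\rangle$.

Now let $X^{ij}=(h^{ij},P^{ij}h^{ij})$ be the input of the update. Compare $\psi(X^{11})$ with $\psi(X^{10}+X^{01}-X^{00})$ by AS3, and then apply (7). By Lemma A.1, (7) contributes at most $4\delta^{-1}\min(A,2)\min(A',2)$ at each vertex. Moreover,

$$c^{11}\min(A,2)\min(A',2)\le c\,(AA'+2\alpha A'+2\alpha'A)\le3cAA'.$$

Consequently $\|g^{l+1}\|_{11}\le\|g^l\|_{11}+C\delta^{-1}\langle A,A'\rangle$, with $g^0=0$. The loss is handled in the same way. As all weights are at least one, the second difference of $\mathcal L$ is at most $CL\delta^{-1}\langle A,A'\rangle$.

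Self-adjointness gives
$$\langle A,A'\rangle\le4(L+1)^3\sum_{t\le2L}\sum_{x,y}r(x)P^t(x,y)\,r'(y)/c_y .$$
Since $c_y\ge1$, the lemma follows. ∎

### D.2. Interpolation Between a Lift and an Independent Graph

Take $m$ pairs of vertices $\{x,x'\}$, called *fibers*. In the graph $\Gamma_s$, the first $s$ fibers are *free* and the others are *tied*.

- A free fiber has two independent types. A tied fiber has one shared type.
- Two tied fibers are joined by $\mathrm{Poi}(k/m)$ *links*. Each link is a uniform choice of the two perfect matchings between them.
- For any other two fibers, each of the four vertex pairs has an independent $\mathrm{Poi}(k/(2m))$ number of edges.

There are no edges inside a fiber. The graph $\Gamma_0$ is a two-fold lift of $\mathbb G_m$, so it has the same risk. The graph $\Gamma_m$ differs from $\mathbb G_{2m}$ by at most $\Delta/2$ edges in expectation.

Compare $\Gamma_{s-1}$ and $\Gamma_s$. Deleting fiber $s=\{u,u'\}$ leaves a graph $\Gamma^-$ with the same law in both cases. Given $\Gamma^-$, the type and edges of $u$ alone also have the same law in both cases, by Poisson splitting. So do those of $u'$ alone.

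Let $E,E'$ be the edges at $u,u'$. Apply Lemma D.1 to $\Gamma^-$ with $u,u'$ added as isolated vertices. Up to the error in that lemma, the total loss is

$$\mathcal L(\Gamma^-\cup u)+\mathcal L(\Gamma^-\cup u')-\mathcal L(\Gamma^-),$$

where each vertex is added with its edges. This expression has the same expectation in both cases.

Only $x,y\in\Gamma^-$ contribute to the error, because $u,u'$ are isolated in the base graph and are not joined to each other. Given $\Gamma^-$ and all types, in either case,

$$\mathbb E\,r(x)r'(y)\le\Big(\frac\Delta{2m}\Big)^2+\frac\Delta{2m}\mathbf 1\{y=x'\}.\tag{8}$$

We claim that in $\Gamma^-$,

$$\mathbb E\,P^t(x,x')\le CL^2\Delta^2/m\qquad(t\le2L).\tag{9}$$

To prove this, condition on the types. A *connection* between two fibers is a link if both are tied, and an edge otherwise. The numbers of connections are independent Poisson variables with means at most $2\Delta/m$.

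Run the walk from $x$. Whenever it first enters a fiber before time $2L$, reveal all connections of that fiber. Call such a step *bad* if it newly reveals a connection to a previously discovered fiber, or two connections to the same fiber.

There are at most $2L$ revealing steps, and at most $1+4L\Delta$ discovered fibers in expectation. A bad step therefore occurs with probability at most

$$2L\left[(1+4L\Delta)\frac{2\Delta}m+m\Big(\frac{2\Delta}m\Big)^2\right]\le\frac{CL^2\Delta^2}m .$$

If no step is bad, the revealed connections form a tree on the fibers. Each connection is a matching, so a walk that returns to the fiber of $x$ returns to $x$ itself. This proves (9).

Insert (8) and (9) into Lemma D.1, and use that the rows of $P^t$ sum to one. We obtain
$$|\mathbb E\mathcal L(\Gamma_s)-\mathbb E\mathcal L(\Gamma_{s-1})|\le CL^7\Delta^3/(\delta m).$$
Summing over $s$ and dividing by $2m$ gives

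$$|\mathbb ER_{\mathbb G_m}-\mathbb ER_{\mathbb G_{2m}}|\le CL^7\Delta^3/(\delta m).\tag{10}$$

As $m\to\infty$, the fixed-radius neighborhoods of two uniform vertices of $\mathbb G_m$, with types, converge in total variation to independent copies of $T_\rho$. This is the usual branching approximation for a bounded kernel. The computation in Lemma B.1 proves it when every child is marked. In particular, $\mathbb ER_{\mathbb G_m}\to\mathcal T_\rho$.

Sum (10) along $m,2m,4m,\dots$ and undo the smoothing. For the original network,

$$|\mathbb ER_{\mathbb G_m}-\mathcal T_\rho|\le C\Big(\frac{L^7\Delta^3}{\delta m}+L\delta\sqrt F\Big)\le\frac{CL^4F^{1/4}\Delta^{3/2}}{\sqrt m}.\tag{11}$$

Here we chose $\delta=L^3\Delta^{3/2}F^{-1/4}m^{-1/2}$. If that value exceeds one, the last bound is trivial.

### D.3. Uniformity over the Family

Generate $\mathbb G_m$ from $\mathrm{Poi}(\Delta(m-1)/2)$ independent candidate edges. Each is a uniform pair, accepted with probability $k/\Delta$ by means of a uniform mark. Replace the number of candidates by its mean, rounded up. By (5), this changes all risks simultaneously by at most $CL\sqrt{\Delta/m}$ in expectation.

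Given the types, changing one candidate changes $\mathcal L$ by at most $8L$. Changing one type changes the conditional mean of $\mathcal L$ by at most $CL\Delta$: remove the edges at that vertex, change its type, and insert its new edges.

Two applications of McDiarmid's bounded differences inequality show that the centered risk is sub-Gaussian with variance proxy $CL^2\Delta^2/m$. Taking the maximum over a $1/m$-net gives

$$\mathbb E\sup_{\mathcal H}|R_{\mathbb G_m}-\mathbb ER_{\mathbb G_m}|\le CL\Delta\sqrt{p\log m/m}.$$

Together with (11), this proves Lemma 5.6. ∎

## E. The Lower Bound and Local Architectures: Proof

### E.1. Proof of Theorem 5.2

**Small subgraphs are sparse.** We use a first-moment count. Put $\theta_i=w_i\sqrt{\kappa/S}$ and $q=\kappa Q^*(n)$. Then $p_{ij}\le\theta_i\theta_j$ and $\sum_i\theta_i^2=\nu\ge1$. For $k\le n$ we have $\theta_k\le\sqrt{q/k}$. So every set $U$ of $s\le n$ vertices satisfies
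$$\theta(U):=\sum_{i\in U}\theta_i\le2\sqrt{qs}.$$

Suppose some subgraph with at most $n$ vertices has average degree above $2+2\beta$. Repeatedly delete vertices of degree at most one. This leaves a subgraph of minimum degree at least two, with $s$ vertices and $s+r$ edges, where $r>\beta s$.

At most $(2s+2r-1)!!/\prod k_i!$ graphs on $U$ have degrees $(k_i)$. Each is present with probability at most $\prod\theta_i^{k_i}$. Use $k_i!\ge2(k_i-2)!$ and the multinomial theorem. The expected number of these subgraphs is at most

$$(2s+2r-1)!!\sum_{|U|=s}\frac{\theta(U)^{2r}}{(2r)!}\prod_{i\in U}\frac{\theta_i^2}2\le4^{s+r}s!\,r!\cdot\frac{(4qs)^r}{(2r)!}\cdot\frac{(\nu/2)^s}{s!}\le(2\nu)^s\Big(\frac{16qs}r\Big)^r .$$

Since $s<r/\beta$, this is at most $x^r$ with $x=16q(2\nu)^{1/\beta}/\beta$. If $\varepsilon_0<1$, then $x\le1/4$. The total probability is therefore at most
$$\sum_{r\ge1}(r/\beta)x^r\le4x/\beta\le\varepsilon_0 .$$

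**A network detects this.** Take $L=1$ and $\psi_0(u,v)=v$. Then $h_i^1$ is the normalized color histogram of the closed neighborhood of $i$. Define

$$g(v)=\sum_{c=1}^F\min\{1,(J+1)(v_c)_+\},\qquad\ell=\frac g{(J+1)\sqrt F}.$$

This loss satisfies AS3. In any graph, $g(h^1_i)\le1+d_i$. So except with probability $\varepsilon_0$, every subgraph with at most $n$ vertices has average $g$ at most $3+2\beta$.

Now consider a vertex of $G$. If $d_i\le J$, then $g(h^1_i)$ is the number of distinct colors in its closed neighborhood.

If $d_i>J$, the histogram is the average of the histograms of the $(J+1)$-element subsets of that neighborhood. The function $g$ is concave on nonnegative vectors. So $g(h_i^1)$ is at least the average number of distinct colors in such a subset.

In both cases, the expected number of pairs with equal colors in a set of at most $J+1$ vertices is at most $J^2/F$. Hence
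$$\mathbb E[g(h_i^1)\mid d_i]\ge1+\min(d_i,J)-J^2/F .$$
Averaging over $i$ proves (3). ∎

### E.2. Proof of Corollary 6.2

Let $T=T_{\rho_\infty}$, and let $r$ be the radius of $f$. First fix $D$. The convergence assumptions imply $\mathrm{dist}(\rho_w,\rho_\infty)\to0$.

If pruning removes nothing up to depth $r+1$ and no vertex repeats, the pruned path tree determines the radius-$r$ ball. By Lemma B.1, the average of $f$ over $G$ therefore differs from $\mathbb Ef(T)$ by $o(1)$, plus an error that vanishes as $D\to\infty$.

For the source, use the independent profile $\rho$ of Lemma 5.4, which takes finitely many values. By Lemma 5.5, $H$ is $o(m)$ edits from $\mathbb G_m$ in probability. Balls of fixed radius in $\mathbb G_m$ have sizes with bounded second moments. By Cauchy–Schwarz, the edits affect only $o(m)$ balls. The local convergence in Appendix D.2 then shows that the average of $f$ over $H$ is $\mathbb E[f(T_\rho)\mid\rho]+o(1)$ in probability.

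Finally, $\limsup\mathbb E\,\mathrm{dist}(\rho,\rho_\infty)\le9/D$. The first $r+1$ generations of $T$ are almost surely finite. So $T_\rho$ and $T$ can be coupled to agree on them, with failure probability tending to zero as $D\to\infty$. A diagonal choice of $D$ completes the proof. ∎
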